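# The Local Maximum Likelihood Threshold of a Path Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Below the maximum likelihood threshold of its path diagram, a Gaussian structural equation model has an almost surely unbounded likelihood function. Paths of bidirected edges can push this threshold up to the number of variables $p$, even in very sparse diagrams. We ask how many observations are needed for the likelihood to have a strict *local* maximum with positive probability. For diagrams with at most one edge between any two nodes, feedback loops included, the answer is governed by the largest number $\Delta$ of arrowheads at a single node. It is exactly $\Delta+1$ for forests, grids, bands and seemingly unrelated regressions. It is of order $\Delta$ whenever out-degrees are $O(\Delta)$, in particular for all bidirected graphs, and it is always within a logarithmic factor of $\Delta$. If the dependences are weak and the maximum degree is $d$, then order $d+\log p$ observations yield, with high probability, a local maximizer that attains the parametric rate. In contrast, for bidirected graphs the threshold for almost sure existence of a local maximum is the usual maximum likelihood threshold.

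## 1. Introduction

A linear structural equation model describes a random vector $W\in\mathbb R^p$ as the solution of
$$
W=\Lambda^TW+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Omega).
$$
When $I-\Lambda$ is invertible, $W$ is centered normal with covariance matrix
$$
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
$$
A path diagram specifies which entries of $\Lambda$ and $\Omega$ may be nonzero. Drton, Fox, Käufl and Pouliot (2019) found the sample size from which the likelihood function of such a model is bounded. Their formula is unfavorable to correlated errors. A tridiagonal covariance matrix, for instance, requires $p$ observations, as many as an unrestricted one.

Unboundedness need not put an end to likelihood inference. Normal mixtures are routinely fitted at a local maximum of an unbounded likelihood (Kiefer, 1978), and the standard algorithms for path diagrams also search for local maxima (Chaudhuri, Drton and Richardson, 2007; Drton, Eichler and Richardson, 2009; Drton, Fox and Wang, 2019). We study the sample size at which there can be a local maximum to find. For tridiagonal covariance matrices it is three, for every $p\ge3$.

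### Background

Let $\mathcal G=(V,D,B)$ be a mixed graph on $V=\{1,\dots,p\}$, with directed edges $D$ and bidirected edges $B$. We assume that it has no self-loops and at least one edge. The graph is *simple* if no two nodes are joined by more than one edge. Simple graphs may have directed cycles. They include all bow-free acyclic graphs and all *bidirected* graphs, that is, graphs with $D=\emptyset$.

The parents and siblings of node $i$ form the sets $\mathrm{pa}(i)=\{j:j\to i\}$ and $\mathrm{sib}(i)=\{j:j\leftrightarrow i\}$. Put $F_i=\mathrm{pa}(i)\cup\mathrm{sib}(i)$, and let
$$
\Delta=\max_{i\in V}\big(|\mathrm{pa}(i)|+|\mathrm{sib}(i)|\big)
$$
be the largest number of arrowheads at one node. Let $d$ be the largest number of nodes adjacent to one node. For simple graphs $\Delta\le d$, and for bidirected graphs $\Delta=d$.

The parameter space $\Theta$ consists of the pairs $\theta=(\Lambda,\Omega)$ such that $\Lambda$ is supported on $D$, $I-\Lambda$ is invertible, and $\Omega$ is positive definite with off-diagonal support in $B$. It is an open subset of a linear space of dimension $p+|D|+|B|$.

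We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product of vectors, matrices and pairs of matrices, and $\|\cdot\|$ for the spectral norm. The columns of a matrix $X$ are $x_1,x_2,\dots$, and $X_F$ is the submatrix with columns in $F$. The letter $C$ denotes universal constants whose value may change between occurrences.

### Local maximum likelihood threshold

Let $X\in\mathbb R^{n\times p}$ have as its rows $n$ independent observations divided by $\sqrt n$, so that $S=X^TX$ is the sample covariance matrix. After an affine normalization, the log-likelihood function is
$$
\ell(\theta\mid X)=\log\det(I-\Lambda)^2-\log\det\Omega-\operatorname{tr}\!\big(\Omega^{-1}(I-\Lambda)^TS(I-\Lambda)\big).\tag{1.1}
$$
The observations are drawn from a regular normal distribution. Thus an event has positive probability exactly when it has positive Lebesgue measure. We take the mean to be zero; estimating it raises each threshold by one.

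The *maximum likelihood threshold* $\mathrm{mlt}_0(\mathcal G)$ is the least $N$ such that $\ell(\cdot\mid X)$ is almost surely (a.s.) bounded above for all $n\ge N$.

**Theorem 1** (Drton, Fox, Käufl and Pouliot, 2019). *Let $V_1,\dots,V_l$ be the vertex sets of the connected components of $(V,\emptyset,B)$. Then*
$$
\mathrm{mlt}_0(\mathcal G)=\max_j\Big|V_j\cup\bigcup_{i\in V_j}\mathrm{pa}(i)\Big|,
$$
*and the likelihood is a.s. unbounded at all smaller sample sizes.*

We define the *local maximum likelihood threshold* as
$$
\mathrm{lmlt}_0(\mathcal G)=\inf\big\{n:\ \Pr\big(\ell(\cdot\mid X)\text{ has a strict local maximum on }\Theta\big)>0\big\}.
$$

The nearest relative of this number is the weak maximum likelihood threshold of an undirected graph (Buhl, 1993; Gross and Sullivant, 2018). That threshold also refers to positive probability, but undirected models have a concave log-likelihood, so their local maxima are global.

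The published existence results that we know of for correlated errors do not reach small samples. Drton, Fox and Wang (2019) assume that $S$ has full rank. Zwiernik, Uhler and Richards (2017) show that the log-likelihood of a linear covariance model is concave on $\{\Sigma:0\prec\Sigma\prec 2S\}$, a region that is empty when $n<p$. The consistency results of Lam and Fan (2009) for local optima of penalized likelihoods require more observations than there are nonzero covariances.

### Main result

Theorem 1 depends on entire connected components of the bidirected part. The local threshold is controlled by single nodes.

**Theorem 2.** *Let $\mathcal G$ be a simple mixed graph.*

*(a) We have*
$$
\Delta+1\ \le\ \mathrm{lmlt}_0(\mathcal G)\ \le\ C\,\Delta\,\log\big(2+\min\{d/\Delta,\ \Delta\}\big).
$$
*In particular, $\Delta+1\le\mathrm{lmlt}_0(\mathcal G)\le C\Delta$ for every bidirected graph.*

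*(b) Suppose that $V$ can be colored with $\Delta+1$ colors so that no color is repeated within any of the sets $\{i\}\cup F_i$. Then $\mathrm{lmlt}_0(\mathcal G)=\Delta+1$. Such a coloring exists whenever the skeleton of $\mathcal G$ is a forest.*

**Example 1.** Part (b) gives the following exact values.

| Path diagram | Coloring | $\mathrm{mlt}_0$ | $\mathrm{lmlt}_0$ |
|---|---|---|---|
| Bidirected tree | greedy | $p$ | $\Delta+1$ |
| Band: $i\leftrightarrow j$ if $0<\lvert i-j\rvert\le b$, with $p>2b$ | $i \bmod (2b+1)$ | $p$ | $2b+1$ |
| Bidirected grid on $\{1,\dots,m\}^r$, with $m\ge3$ | $z\mapsto\sum_k kz_k \bmod (2r+1)$ | $m^r$ | $2r+1$ |
| Seemingly unrelated regressions: $m$ mutual siblings, each with $k$ parents of its own | one color per response, $k$ more for the parents | $m(k+1)$ | $m+k$ |

Local maxima below $\mathrm{mlt}_0(\mathcal G)$ are not confined to exceptional samples. Under weak dependence they are typical, and they are accurate estimators.

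**Theorem 3.** *There are universal constants $c_0,C_0>0$ with the following property. Let $\mathcal G$ be simple, and let the data be drawn under $\theta_0=(\Lambda_0,\Omega_0)\in\Theta$. Suppose that each row and each column of $\Lambda_0$ and of $\Omega_0-I$ has Euclidean norm at most $c_0/\sqrt d$, and that*
$$
n\ge C_0(d+\log p).
$$
*Then, on an event $\mathcal E$ of probability at least $1-e^{-c_0n}$, the likelihood has a strict local maximizer $\hat\theta$, and*
$$
\mathbb E\big[\,|\hat\theta-\theta_0|^2\,1_{\mathcal E}\big]\le C_0\,\frac{p+|D|+|B|}{n}.
$$

The variables can always be rescaled so that $\Omega_0$ has unit diagonal. For graphs of bounded degree, the theorem thus allows all edge parameters to be of constant size and $p$ to grow exponentially with $n$.

Finally, for bidirected graphs nothing is gained over Theorem 1 if one insists on probability one.

**Theorem 4.** *Let $\mathcal G$ be a bidirected graph. If $n=\mathrm{mlt}_0(\mathcal G)-1$, then with positive probability the likelihood has no critical point in $\Theta$. Consequently, $\mathrm{mlt}_0(\mathcal G)$ is the least $N$ such that a local maximum exists a.s. for all $n\ge N$.*

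**Remark 1.** By Theorem 1, boundedness of the likelihood obeys a zero–one law. Existence of a local maximum does not. For the bidirected path with $p\ge4$ and $n=p-1$, Theorem 4 and the proof of Theorem 2(b) show that its probability lies strictly between zero and one.

### Outline

The lower bound in Theorem 2 is proved in Section 2, for arbitrary mixed graphs. Section 3 constructs small samples that have a local maximum, which gives the upper bounds. Section 4 treats random samples and proves Theorem 3, and Section 5 proves Theorem 4. Open questions are collected in Section 6.

## 2. Lower bound on the local threshold

The next result contains the lower bound in Theorem 2. Its second part shows that the bound remains valid for non-strict maxima in bidirected graphs, and that it loses at most a factor of two in general.

**Theorem 5.** *Let $\mathcal G$ be any mixed graph.*

*(a) If $n\le\Delta$, there is no $X$ for which $\ell(\cdot\mid X)$ has a strict local maximum.*

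*(b) If $n\le|\mathrm{pa}(i)|$ or $n\le|\mathrm{sib}(i)|$ for some node $i$, then a.s. $\ell(\cdot\mid X)$ has no local maximum at all.*

*Proof.* We use the nodewise decomposition that underlies the algorithms of Drton, Eichler and Richardson (2009) and Drton, Fox and Wang (2019). Let $\theta$ be a local maximizer and fix a node $i$. Write $A=I-\Lambda$ and $-i=V\setminus\{i\}$, and set
$$
\tau=\omega_{ii}-\Omega_{i,-i}\Omega_{-i,-i}^{-1}\Omega_{-i,i},\qquad a=Ae_i-A_{-i}\Omega_{-i,-i}^{-1}\Omega_{-i,i}.
$$
Block inversion gives $\det\Omega=\tau\det\Omega_{-i,-i}$ and
$$
\Sigma^{-1}=A_{-i}\Omega_{-i,-i}^{-1}A_{-i}^T+aa^T/\tau.\tag{2.1}
$$
Moreover, $\det A=v^Ta$, where the cofactor vector $v$ depends only on $A_{-i}$ and satisfies $v^TA_{-i}=0$.

Hold $A_{-i}$ and $\Omega_{-i,-i}$ fixed. The remaining parameters correspond smoothly and bijectively to the vector
$$
u=\tau^{-1/2}\big(1,\ \Lambda_{\mathrm{pa}(i),i},\ \Omega_{\mathrm{sib}(i),i}\big)\in\mathbb R^{1+|\mathrm{pa}(i)|+|\mathrm{sib}(i)|},
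$$
which ranges over an open set. We have $a/\sqrt\tau=Tu$ for the fixed matrix
$$
T=\big(e_i,\ -I_{\mathrm{pa}(i)},\ -(A_{-i}\Omega_{-i,-i}^{-1})_{\mathrm{sib}(i)}\big).
$$
Therefore
$$
\ell=\text{const}+\log(v^TTu)^2-|XTu|^2 .
$$
Stationarity in the direction $u$ gives $|XTu|=1$. Stationarity in a direction $w\in\ker XT$ gives $v^TTw=0$, so that $\ell$ is constant along the line $u+tw$.

(a) Choose $i$ with $\Delta$ arrowheads. Then $XT$ has more columns than rows, so some $w\ne0$ lies in its kernel, and the maximum is not strict.

(b) For each closed ball $\mathcal O\subset\Theta$ with rational center and radius, the function $f_{\mathcal O}(X)=\max_{\theta\in\mathcal O}\ell(\theta\mid X)$ is locally Lipschitz. By Rademacher's theorem, a.s. all these functions are differentiable at $X$. Fix such an $X$. If $\theta'$ attains the maximum over $\mathcal O$, then $f_{\mathcal O}-\ell(\theta'\mid\cdot)$ is nonnegative and vanishes at $X$. Hence
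$$
\nabla f_{\mathcal O}(X)=-2X\Sigma(\theta')^{-1},
$$
and all maximizers over $\mathcal O$ share the same matrix $X\Sigma^{-1}$.

The local maximizer $\theta$ is an interior maximizer over one of these balls. So are the points $u+tw$ for $w\in\ker XT$ and small $t$. By (2.1), passing from $u$ to $u+tw$ changes $X\Sigma^{-1}$ by $t(XTu)(Tw)^T$. Since $XTu\ne0$, we obtain $Tw=0$. Thus $\ker XT=\ker T$, and $n\ge\operatorname{rank}T$.

The first $1+|\mathrm{pa}(i)|$ columns of $T$ are linearly independent. The last $|\mathrm{sib}(i)|$ columns are linearly independent and orthogonal to $v$, whereas $v^TTu\neq0$. It follows that $n\ge1+\max\{|\mathrm{pa}(i)|,|\mathrm{sib}(i)|\}$. ∎

## 3. Upper bound on the local threshold

In this section $\mathcal G$ is simple. We prove Theorem 2(b) and the following bound, whose constants have not been optimized.

**Theorem 6.** *If $n\ge3\Delta+2048\,\Delta\log(2+\min\{d/\Delta,\Delta\})$, then the likelihood has a strict local maximum with positive probability.*

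Three lemmas are needed. The first reduces the problem to finding a configuration of vectors. Let $J_i$ be the diagonal $F_i\times F_i$ matrix with entry $1$ at the siblings of $i$ and entry $0$ at its parents.

**Lemma 1.** *Suppose that the columns of $X\in\mathbb R^{n\times p}$ are unit vectors, that $x_i\perp x_j$ whenever $i$ and $j$ are adjacent, and that*
$$
X_{F_i}^TX_{F_i}\succ\tfrac12J_i\quad\text{whenever }F_i\neq\emptyset.\tag{3.1}
$$
*Then the likelihood has a strict local maximum for every data matrix in a neighborhood of $X$.*

*Proof.* Expanding (1.1) at $(0,I)$ gives, up to terms of third order,
$$
\begin{aligned}
\ell(\Lambda,I+E\mid X)-\ell(0,I\mid X)={}&\operatorname{tr}\big((S-I)(2\Lambda+E)\big)\\
&-\Big[|X(\Lambda+E)|^2-\tfrac12|E|^2+\operatorname{tr}\Lambda^2\Big].
\end{aligned}
$$
The linear term vanishes because $S-I$ is zero on the diagonal and at adjacent pairs. Since $\mathcal G$ is simple, $\operatorname{tr}\Lambda^2=0$, and $\Lambda$ and $E$ have disjoint supports. With $z_i=(\Lambda+E)_{F_i,i}$, the bracket therefore equals
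$$
\sum_{i\in V}\Big[\tfrac12E_{ii}^2+z_i^T\big(X_{F_i}^TX_{F_i}-\tfrac12J_i\big)z_i\Big].
$$
This is positive unless $(\Lambda,E)=0$. So $(0,I)$ is a critical point with negative definite Hessian. By the implicit function theorem, such a point persists under small perturbations of $X$. ∎

Colorings supply such configurations, just as they do in the bound of Gross and Sullivant (2018) on the weak threshold of an undirected graph.

*Proof of Theorem 2(b).* For $n\ge\Delta+1$, let $x_j$ be the standard basis vector indexed by the color of $j$. Lemma 1 applies, and Theorem 5 gives the matching lower bound.

If the skeleton is a forest, root each of its trees and visit every node after its predecessor. When visiting $i$, color the uncolored members of $\{i\}\cup F_i$ with distinct colors not yet used in that set. The only members that can already have a color are $i$ and its predecessor. If $i$ has one, it was assigned during the visit to the predecessor, and so it differs from the predecessor's color. Hence $\Delta+1$ colors suffice. ∎

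In general such colorings may need order $\Delta^2$ colors or more, so we turn to vectors that are only approximately orthogonal. We use the Gaussian correlation inequality (Royen, 2014): if $\mu$ is a centered Gaussian measure and $K_1,\dots,K_N$ are closed, convex and symmetric about the origin, then $\mu(\bigcap_k K_k)\ge\prod_k\mu(K_k)$.

**Lemma 2.** *Let $Q_1,\dots,Q_N$ be positive semidefinite $n\times n$ matrices, and let $\beta>0$. Let $\mathcal L\subseteq\mathbb R^n$ be a subspace of dimension $m\ge32\beta^{-1}\log(2+N\beta)$. Then the unit vectors $x\in\mathcal L$ that satisfy $x^TQ_kx\le\beta\operatorname{tr}Q_k$ for all $k$ form a set of positive surface measure.*

*Proof.* We may assume that all $Q_k\ne0$. Let $g$ be standard normal in $\mathcal L$. The ratio $g^TQ_kg/\operatorname{tr}Q_k$ is bounded by a convex combination of $\chi^2_1$ variables. By Jensen's inequality, $\mathbb E\exp\{g^TQ_kg/(4\operatorname{tr}Q_k)\}\le\sqrt2$. Hence
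$$
\Pr\big(g^TQ_kg>\tfrac12\beta m\operatorname{tr}Q_k\big)\le\sqrt2\,e^{-\beta m/8}\le q:=\sqrt2\,(2+N\beta)^{-4}.
$$
By the correlation inequality, the probability that none of these events occurs is at least $(1-q)^N\ge e^{-2qN}\ge e^{-1/\beta}$. On the other hand, the Chernoff bound gives $\Pr(|g|^2\le m/2)\le e^{-m/16}<e^{-1/\beta}$. So $g/|g|$ satisfies all the inequalities with positive probability. ∎

To maintain (3.1) as vectors are added, we adapt the barrier method of Batson, Spielman and Srivastava (2012). Let $U\in\mathbb R^{n\times k}$, and let $J$ be a diagonal $k\times k$ matrix with entries in $\{0,1\}$. Whenever $P(u)=U^TU-uJ$ is positive definite, define
$$
M(u)=UP(u)^{-1}U^T,\qquad R(u)=UP(u)^{-1}JP(u)^{-1}U^T,\qquad\phi(u)=\operatorname{tr}M(u).
$$
For $k=0$, all three are zero. The matrices $M$ and $R$ are positive semidefinite, and direct calculation gives
$$
M^2=M+uR,\qquad\phi'=\operatorname{tr}R\ge0,\qquad\phi''=2\operatorname{tr}\big(UP^{-1}JP^{-1}JP^{-1}U^T\big)\ge0.\tag{3.2}
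$$
Set $u_k=\frac34-\frac k{4\Delta}$ and $\beta=\frac1{64\Delta}$. For $k\le\Delta$, call $(U,J)$ *safe* if $P(u_k)\succ0$ and $\phi(u_k)\le8k$. A safe pair satisfies $U^TU\succ\frac12J$. If $J=0$, then any $U$ with linearly independent columns is safe, because then $\phi=k$.

**Lemma 3.** *Let $(U,J)$ be safe with $k<\Delta$ columns, and put $M=M(u_{k+1})$ and $R=R(u_{k+1})$. Let $x$ be a unit vector with*
$$
x^TMx\le\beta\operatorname{tr}M,\qquad x^TRx\le\beta\operatorname{tr}R.\tag{3.3}
$$
*Then appending $x$ to $U$, and either value $\gamma\in\{0,1\}$ to the diagonal of $J$, gives a safe pair.*

*Proof.* Write $u=u_{k+1}$. Since $\operatorname{tr}M\le\phi(u_k)\le8\Delta$, we have $x^TMx\le\frac18$. In the enlarged matrix $P(u)$, the Schur complement of the old block is
$$
s=1-\gamma u-x^TMx\ge\tfrac18 .
$$
So the enlarged matrix is positive definite. By block inversion, $M$ is replaced by $M+(x-Mx)(x-Mx)^T/s$. From (3.2) and (3.3),
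$$
|x-Mx|^2=1-x^TMx+u\,x^TRx\le1+\beta\phi'(u).
$$
The new value of $\phi$ at $u$ is thus at most $\phi(u)+8\beta\phi'(u)+8$. Because $8\beta\le u_k-u$ and $\phi$ is convex and nondecreasing, this is at most $\phi(u_k)+8\le8(k+1)$. ∎

*Proof of Theorem 6.* We first order the nodes. For $j\in V'\subseteq V$, let $a(j,V')$ be the number of nodes in $V'$ adjacent to $j$. Let $b(j,V')$ be the number of nodes $i\in V$ with $j\in F_i$ and $\mathrm{sib}(i)\cap V'\neq\emptyset$.

Every edge carries an arrowhead, so $V'$ spans at most $\Delta|V'|$ edges. Also, at most $\Delta|V'|$ nodes $i$ have a sibling in $V'$, and each of them has $|F_i|\le\Delta$. Hence
$$
\sum_{j\in V'}\big(a(j,V')+b(j,V')/\Delta\big)\le3\Delta|V'|.
$$
Starting from $V'=V$, put last a node with the smallest summand, delete it, and repeat. Since $b(j,V')\le d$ always holds, the resulting order satisfies
$$
a(j,V_{\le j})\le3\Delta,\qquad b(j,V_{\le j})\le\min\{d,3\Delta^2\},
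$$
where $V_{\le j}$ comprises $j$ and the nodes before it.

We now choose the unit vectors $x_j$ in this order. For each $i$, we keep safe the pair formed by the vectors already chosen in $F_i$ and the corresponding part of $J_i$. At node $j$, let $\mathcal L$ be the orthogonal complement of the vectors of its earlier neighbors. Then $\dim\mathcal L\ge n-3\Delta$. The nodes $i$ with $j\in F_i$ are of two kinds.

If $i$ has a sibling in $V_{\le j}$, we impose the two inequalities (3.3). This gives $N\le2\min\{d,3\Delta^2\}$ inequalities in total, and $N\beta\le\min\{d/\Delta,\Delta\}$. By Lemma 2, they hold on a subset of positive measure of the unit sphere of $\mathcal L$.

If $i$ has no sibling in $V_{\le j}$, its pair has $J=0$ even after $x_j$ is appended. It is then enough that $x_j$ avoid the span of fewer than $\Delta$ given vectors. As $\dim\mathcal L>\Delta$, this excludes only a null set.

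So $x_j$ can be chosen with all pairs remaining safe. The final matrix $X$ satisfies the assumptions of Lemma 1. ∎

Theorems 5 and 6 together prove Theorem 2(a).

## 4. Local maxima for typical samples

We now prove Theorem 3. Since $S$ may be singular, we cannot argue that it is close to the true covariance matrix in spectral norm. Instead, we follow a root of the likelihood equations along the path $(1-t)I+tS$ and use Gaussian concentration to show that it survives until $t=1$.

Throughout, $\mathcal G$ is simple, and $N_i$ consists of $i$ and the nodes adjacent to it. Let $X$ be a matrix with $p$ columns and any number of rows. For $\theta\in\Theta$, put
$$
A=I-\Lambda,\qquad E=\Omega-I,\qquad Y=XA\Omega^{-1}.
$$
The derivative of (1.1) in a direction $(L,H)$ is
$$
\langle\nabla\ell,(L,H)\rangle=-2\operatorname{tr}(A^{-1}L)-\operatorname{tr}(\Omega^{-1}H)+2\langle XL,Y\rangle+\langle YH,Y\rangle.\tag{4.1}
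$$
Define
$$
\rho(X,\theta)=\max\Big\{\|\Lambda\|,\ \|E\|,\ \max_i\|X_{N_i}^TX_{N_i}-I\|,\ \max_i\|(Y-X)_{N_i}\|\Big\}.
$$
We call $\theta$ a *$\delta$-root* for $X$ if $\nabla\ell(\theta\mid X)=0$ and $\rho(X,\theta)<\delta$. This notion depends on $X$ only through $X^TX$.

The first three lemmas are deterministic. In them, $\delta$ is below a sufficiently small universal constant, and the constants in $C$ and $O(\cdot)$ do not depend on $\delta$.

**Lemma 4.** *If $\rho(X,\theta)<\delta$ and $\rho(X',\theta')<\delta$, then*
$$
|\theta-\theta'|+|Y-Y'|\le C\big(|X-X'|+|\nabla\ell(\theta\mid X)-\nabla\ell(\theta'\mid X')|\big).
$$
*Moreover, each $X$ has at most one $\delta$-root, and the Hessian at a $\delta$-root is negative definite.*

*Proof.* Let $(L,H)=\theta-\theta'$ and $h=|\theta-\theta'|$. Put $\xi=X-X'$, $\eta=Y-Y'$ and $U=XL+YH$.

Simplicity gives $|L+H|=h$ and $\operatorname{tr}L^2=0$. The $i$th columns of $L$, $L^T$ and $H$ are supported on $N_i$. Working column by column, we find
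$$
|X(L+H)|=(1+O(\delta))h,\qquad|(Y-X)H|\le\delta h,\qquad|Y'L^T|\le2h.
$$
In particular, $|U|=(1+O(\delta))h$. Subtracting $Y'\Omega'=X'A'$ from $Y\Omega=XA$ yields $\eta\,\Omega'=\xi A'-U$. Therefore
$$
|\eta+U|\le C(\delta h+|\xi|).\tag{4.2}
$$

Let $g$ be the difference of the two gradients. By (4.1),
$$
\begin{aligned}
\langle g,(L,H)\rangle={}&-2\operatorname{tr}(A^{-1}LA'^{-1}L)+\operatorname{tr}(\Omega^{-1}H\Omega'^{-1}H)\\
&+2\langle U,\eta\rangle+2\langle\xi,Y'L^T\rangle-\langle\eta H,\eta\rangle .
\end{aligned}
$$
The first term is $O(\delta h^2)$, and the second is $|H|^2+O(\delta h^2)$. By (4.2), the third is $-2h^2+O(\delta h^2+h|\xi|)$. The fourth is $O(h|\xi|)$. The fifth is $O(\delta h^2+|\xi|^2)$, because $\|H\|\le2\delta$. Since $|H|\le h$, we obtain for small $\delta$ that
$$
\langle g,(L,H)\rangle\le-\tfrac12h^2+C|\xi|^2.\tag{4.3}
$$
This gives $h\le C(|\xi|+|g|)$, and (4.2) gives the same bound for $|\eta|$. Uniqueness follows. For the Hessian, take $X'=X$ in (4.3) and let $\theta'\to\theta$ along any line. ∎

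**Lemma 5.** *There is $r>0$, depending only on $\delta$, such that $X'$ has a $\delta$-root whenever $X$ has a $\delta/2$-root and $|X-X'|\le r$.*

*Proof.* Consider the points of the segment from $X$ to $X'$ that have a $\delta$-root. They form a nonempty set, which is relatively open by the implicit function theorem. By Lemma 4, their roots satisfy $\rho\le\delta/2+Cr$, which is at most $3\delta/4$ for small $r$. These roots lie in a compact subset of $\Theta$, and their limits are again $\delta$-roots. So the set is also closed, and it is the whole segment. ∎

Write $\operatorname{off}(M)$ for the matrix $M$ with its diagonal set to zero. Let $\Psi_i$ be the $p\times p$ matrix that agrees with $\operatorname{off}\big((Y-X)^T(Y-X)\big)$ on $N_i\times N_i$ and is zero elsewhere.

**Lemma 6.** *Let $\theta$ be a $\delta$-root for $X$, and let $0<\varepsilon\le1$. Suppose that $\Lambda$, $\operatorname{off}(\Omega)$, all $\Psi_i$ and all $X_{N_i}^TX_{N_i}-I$ have spectral norm at most $\varepsilon$. Then $\rho(X,\theta)\le C(\delta^2+\sqrt\varepsilon)$.*

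*Proof.* The identity $Y\Omega=XA$ reads $x_i-y_i=YEe_i+X\Lambda e_i$. By (4.1), the likelihood equations are
$$
\begin{aligned}
\langle y_i,y_j\rangle&=(\Omega^{-1})_{ij}&&\text{for } j\in\mathrm{sib}(i)\cup\{i\},\\
\langle y_i,x_k\rangle&=(A^{-1})_{ik}&&\text{for } k\in\mathrm{pa}(i).
\end{aligned}
$$
They give $\langle y_i,YEe_i\rangle=1-(\Omega^{-1})_{ii}$ and $\langle y_i,X\Lambda e_i\rangle=(A^{-1}\Lambda)_{ii}=O(\delta^2)$. Hence
$$
|x_i|^2=|y_i|^2+2\langle y_i,x_i-y_i\rangle+|x_i-y_i|^2=2-(\Omega^{-1})_{ii}+O(\delta^2)=1+E_{ii}+O(\delta^2).
$$
It follows that $\|E\|\le2\varepsilon+C\delta^2$, and then that $|x_i-y_i|\le2\|E\|+2\|\Lambda\|\le C(\varepsilon+\delta^2)$. Finally,
$$
\|(Y-X)_{N_i}\|^2\le\|\Psi_i\|+\max_j|x_j-y_j|^2\le C(\varepsilon+\delta^4).\qquad∎
$$

From now on, fix universal values of $\delta$ and $\varepsilon$ for which the bound in Lemma 6 is less than $\delta/2$. Fix $r$ as in Lemma 5.

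Denote the observed data matrix by $Z=\Gamma\Sigma_0^{1/2}/\sqrt n$, where $\Gamma$ has independent standard normal entries and $\Sigma_0$ is the true covariance matrix. Under the assumption of Theorem 3, the rows and columns of $\Lambda_0$ and $\Omega_0-I$ have $\ell_1$ norm at most $2c_0$. So both matrices have spectral norm at most $2c_0$. For small $c_0$ it follows that
$$
\|\Sigma_0-I\|\le Cc_0,\qquad|(\Sigma_0-I)e_j|\le Cc_0/\sqrt d\quad\text{for all }j.\tag{4.4}
$$
Indeed, both bounds hold for each of the three factors of $\Sigma_0$, and they pass to products through the identity $M_1M_2-I=M_1(M_2-I)+(M_1-I)$.

We use four standard facts.

1. **Gaussian concentration.** A $\kappa$-Lipschitz function of a standard normal vector exceeds its mean by more than $\kappa s$ with probability at most $e^{-s^2/2}$. The same holds with the median in place of the mean.
2. **Talagrand's comparison inequality** (Vershynin, 2018, Corollary 8.6.3). Let $\zeta$ be a centered random vector such that each $\langle b,\zeta\rangle$ has sub-Gaussian norm at most $\sigma|b|$. Then for bounded $\mathcal T$ and standard normal $g$, we have $\mathbb E\sup_{b\in\mathcal T}\langle b,\zeta\rangle\le C\sigma\,\mathbb E\sup_{b\in\mathcal T}\langle b,g\rangle$.
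3. **Sparse Gaussian matrices** (Bandeira and van Handel, 2016, Theorem 3.1). Let a $p\times p$ matrix have independent standard normal entries in fixed positions, at most $d$ per row and column, and zeros elsewhere. Its expected spectral norm is at most $C\sqrt{d+\log p}$.
4. **Singular values** (Davidson and Szarek, 2001, Theorem II.13). Let $k\le n$. With probability at least $1-2e^{-s^2/2}$, all singular values of a standard normal $n\times k$ matrix are within $\sqrt k+s$ of $\sqrt n$.

In the next lemma, $\Xi$ ranges over the diagonal $p\times p$ matrices with diagonal entries $\pm1$.

**Lemma 7.** *Let $\Pi$ be a set of off-diagonal positions, at most $d$ per row and column, and let $\mathbb R^\Pi$ be the space of $p\times p$ matrices supported on $\Pi$. Let $\mathcal A\subseteq\mathbb R^{n\times p}$ be open with $\mathcal A\,\Xi=\mathcal A$ for all $\Xi$. Let $\Phi:\mathcal A\to\mathbb R^\Pi$ be $\kappa$-Lipschitz in Frobenius norm, with $\Phi(z\Xi)=\Xi\Phi(z)\Xi$ for all $z\in\mathcal A$ and all $\Xi$. Then*
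$$
\Pr\Big(Z\in\mathcal A,\ \|\Phi(Z)\|>C\kappa\big(c_0+\sqrt{(d+\log p)/n}\big)\Big)\le\frac1{100p}.
$$

*Proof.* By Kirszbraun's theorem, $\Phi$ extends to a $\kappa$-Lipschitz map from $\mathbb R^{n\times p}$ to $\mathbb R^\Pi$. Replace the extension by the average of $z\mapsto\Xi\Phi(z\Xi)\Xi$ over all $\Xi$. This preserves the values on $\mathcal A$ and the Lipschitz bound, and it makes the symmetry hold everywhere. Let $M=\mathbb E\Phi(Z)$.

We first bound $M$. Let $\Xi$ change only the sign of coordinate $j$. Then $Z\Xi$ has the same distribution as $Z'=\Gamma\,\Xi\Sigma_0^{1/2}\Xi/\sqrt n$. Thus
$$
|M-\Xi M\Xi|\le\kappa\,\mathbb E|Z-Z'|\le\kappa\,|\Sigma_0^{1/2}-\Xi\Sigma_0^{1/2}\Xi|\le\sqrt8\,\kappa\,|(\Sigma_0^{1/2}-I)e_j|.
$$
Since $\Sigma_0^{1/2}-I=(\Sigma_0^{1/2}+I)^{-1}(\Sigma_0-I)$, the right side is at most $C\kappa c_0/\sqrt d$ by (4.4). The $j$th row and column of $M-\Xi M\Xi$ are twice those of $M$, and each has at most $d$ nonzero entries. So every row and column of $M$ has $\ell_1$ norm at most $C\kappa c_0$, and $\|M\|\le C\kappa c_0$.

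Next we bound the fluctuation. As a function of $\Gamma$, the matrix $\Phi(Z)$ is $C\kappa/\sqrt n$-Lipschitz. By Fact 1, $\zeta=\Phi(Z)-M$ satisfies the assumption of Fact 2 with $\sigma=C\kappa/\sqrt n$. Let $\mathcal T$ consist of the projections onto $\mathbb R^\Pi$ of the matrices $uv^T$ with $|u|=|v|=1$. Facts 2 and 3 give
$$
\mathbb E\|\zeta\|\le C\kappa\sqrt{(d+\log p)/n}.
$$
Applying Fact 1 to $\|\zeta\|$ with $s=\sqrt{2\log(100p)}$ completes the proof. ∎

*Proof of Theorem 3.* We take $c_0$ small and $C_0$ large in terms of $\delta$, $\varepsilon$ and $r$. The letter $c$ denotes positive universal constants that do not depend on $c_0$. For $t\in[0,1]$, let
$$
X_t(Z)=\begin{pmatrix}\sqrt{1-t}\;I\\ \sqrt t\;Z\end{pmatrix}.
$$
Let $\mathcal A_t$ be the set of $Z$ for which $X_t(Z)$ has a $\delta$-root. Let $\mathcal B_t\subseteq\mathcal A_t$ be the set for which it has a $\delta/2$-root. Both sets are open.

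*Step 1: $\Pr(\mathcal A_t\setminus\mathcal B_t)\le1/8$ for every $t$.* On $\mathcal A_t$, evaluate the $p+2$ matrices $\Lambda,\operatorname{off}(\Omega),\Psi_1,\dots,\Psi_p$ at the unique $\delta$-root. By Lemma 4 and the bound $\|(Y-X)_{N_i}\|<\delta$, they are $C$-Lipschitz functions of $Z$. Replacing $Z$ by $Z\Xi$ conjugates $X_t^TX_t$ by $\Xi$. It therefore conjugates the root and each of these matrices by $\Xi$. By Lemma 7, the probability that $Z\in\mathcal A_t$ and one of them has spectral norm above $\varepsilon$ is at most $(p+2)/(100p)\le1/50$.

The $N_i\times N_i$ block of $X_t^TX_t-I$ equals $t(Z_{N_i}^TZ_{N_i}-I)$. By (4.4), Fact 4 and a union bound,
$$
\Pr\Big(\max_i\|Z_{N_i}^TZ_{N_i}-I\|>\min\{\varepsilon,\delta/2\}\Big)\le e^{-cn}.\tag{4.5}
$$
Lemma 6 now gives the claim.

*Step 2: $\Pr(\mathcal B_t)\ge1/2$ for every $t$.* This holds at $t=0$, where $(0,I)$ is a root with $\rho=0$. Suppose that it holds at $t$. Then zero is a median of the Frobenius distance from $Z$ to $\mathcal B_t$. By Fact 1,
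$$
\Pr\big(\operatorname{dist}(Z,\mathcal B_t)<r/2\big)\ge1-e^{-cn}\ge7/8.\tag{4.6}
$$
Furthermore,
$$
|X_t(Z)-X_{t'}(Z)|\le\sqrt{|t-t'|}\,(\sqrt p+|Z|).
$$
Choose $\alpha>0$, independent of $t$, such that $\sqrt\alpha(\sqrt p+|Z|)\le r/2$ with probability at least $7/8$. For $|t'-t|\le\alpha$, Lemma 5 gives $\Pr(\mathcal A_{t'})\ge3/4$. Step 1 then gives $\Pr(\mathcal B_{t'})\ge1/2$. Finitely many such steps cover $[0,1]$.

*Step 3: conclusion.* By (4.6) at $t=1$ and Lemma 5, the matrix $Z$ has a $\delta$-root $\hat\theta$ with probability at least $1-e^{-cn}$. By Lemma 4, $\hat\theta$ is a strict local maximizer.

At $\theta_0$, the matrix $(Y-Z)_{N_i}$ has independent centered normal rows whose covariance matrix has norm at most $Cc_0^2/n$. So Fact 4 and (4.5) show that $\rho(Z,\theta_0)<\delta$ with probability at least $1-2e^{-cn}$. Let $\mathcal E$ be the event that this inequality holds and $\hat\theta$ exists. Its probability is at least $1-3e^{-cn}\ge1-e^{-c_0n}$. On $\mathcal E$, Lemma 4 gives
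$$
|\hat\theta-\theta_0|\le C\,|\nabla\ell(\theta_0\mid Z)|.
$$
By (4.1), each of the $p+|D|+|B|$ coordinates of this gradient is a centered average of $n$ independent products of two normal variables with bounded variances. Each coordinate thus has second moment at most $C/n$, which proves the error bound. ∎

## 5. Almost sure existence for bidirected graphs

Drton, Fox, Käufl and Pouliot (2019) prove unboundedness by approaching a singular matrix that is supported on the graph and whose kernel lies in that of $S$. We show that if $S$ is itself close to such a matrix and has the same kernel, then the likelihood equations have no solution.

*Proof of Theorem 4.* The log-likelihood is a sum over the connected components of $\mathcal G$, with separate parameters for each. By Theorem 1, $\mathrm{mlt}_0(\mathcal G)$ is the size of the largest component. We may therefore assume that $\mathcal G$ is connected.

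For $n\ge p$, the matrix $S$ is a.s. positive definite. The superlevel sets of the unconstrained log-likelihood are then compact. The model is closed in the positive definite cone, so the maximum is attained (Zwiernik, Uhler and Richards, 2017).

Now let $n=p-1$. The Laplacian matrix $S_0$ of the graph is positive semidefinite of rank $p-1$, and its kernel is spanned by the all-ones vector $\mathbf 1$. Write $S_0=X_0^TX_0$ with $X_0\in\mathbb R^{n\times p}$. For $X$ near $X_0$, the kernel of $X$ is spanned by a vector $q$ that tends to $\mathbf 1$ as $X\to X_0$. Put
$$
H=\operatorname{diag}(q)^{-1}S_0\operatorname{diag}(q)^{-1}.
$$
This matrix is positive semidefinite and supported on the diagonal and on $B$. Both $H$ and $S$ have kernel spanned by $q$, and both tend to $S_0$ as $X\to X_0$. Hence, with $\nu=1/(2p)$, all $X$ in a neighborhood of $X_0$ satisfy
$$
(1-\nu)H\preceq S\preceq(1+\nu)H.
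$$

Suppose that $\Omega$ is a critical point for such an $X$, and let $K=\Omega^{-1}$. The derivatives in the directions $\Omega$ and $H$ vanish, so
$$
\operatorname{tr}(KS)=p,\qquad\operatorname{tr}(KH)=\operatorname{tr}(KHKS).
$$
Let $M=K^{1/2}HK^{1/2}$, which is positive semidefinite of rank $p-1$. The first equation gives $p\le(1+\nu)\operatorname{tr}M$. The second gives
$$
\operatorname{tr}M\ge(1-\nu)\operatorname{tr}M^2\ge(1-\nu)\frac{(\operatorname{tr}M)^2}{p-1}.
$$
Together they imply $(1-\nu)p\le(1+\nu)(p-1)$, that is, $\nu(2p-1)\ge1$. This contradicts the choice of $\nu$. ∎

## 6. Discussion

For a connected bidirected graph of maximum degree $d$, our results distinguish three sample sizes. A local maximum becomes possible at a sample size of order $d$. Under weak dependence, order $d+\log p$ observations make it highly probable and accurate. The threshold for almost sure existence is $p$. The high cost of bidirected paths in Theorem 1 is therefore a cost of asking for a global maximum, or for a guarantee that covers almost every sample.

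Several questions remain open.

- Outside the classes in Theorem 2(b), we have determined the local threshold only up to a constant factor, and only up to a factor $\log\Delta$ when out-degrees are large. We have no example that proves the lower bound $\Delta+1$ can be exceeded by a simple graph.
- The upper bounds use simplicity. With bows or directed 2-cycles the Fisher information is singular at $(0,I)$, so another base point would be needed.
- Theorem 3 does not cover strong dependence, and we have not shown that its term $\log p$ is necessary for mere existence.
- Theorem 4 concerns bidirected graphs at the single sample size $\mathrm{mlt}_0(\mathcal G)-1$. We do not know whether local maxima are absent with positive probability at every smaller sample size, or for general mixed graphs.
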